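# Assortment Optimization and Pricing with Impatient Customers under Independent Utilities: An Approximation Scheme for Any Number of Stages and Hardness of Pricing

Claude

*Autonomous unpublished manuscript*

We study a customer who views products in stages, buys the best product in the first stage that beats her outside option, and may run out of patience before then. Gao et al. (2021) introduced this model and solved its assortment problem for Gumbel utilities. We assume only that the utilities of the products, the utility of the outside option and the patience level are independent. We allow a limit on the total space of the offered products, but no limits on individual stages.

We first show that some $(1-\epsilon)$-optimal sequence of assortments is nearly revenue-ordered: only $\mathrm{poly}(1/\epsilon)$ stages straddle any revenue level. For finitely supported utilities, we use this structure to give a deterministic polynomial-time approximation scheme (PTAS). It needs no bound on the number of stages, the sizes of the supports or the ratio of the revenues. It extends to continuous utilities, given exact access to their distribution functions and quantiles and a lower bound on the best single-product revenue. To our knowledge, a PTAS for general independent utilities was known only for one stage. In contrast, if prices are also decision variables, then there is no PTAS unless P = NP, even with fully patient customers and a common price sensitivity.

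## 1. Introduction

A retailer that spreads its products over several pages must decide both what to show and in which order. Gao et al. (2021) model the customer in this setting as a satisficer. She draws one utility for her outside option, keeps it throughout her visit, and stops at the first page that offers something better. For Gumbel utilities, they show that an optimal sequence lists the products in decreasing order of revenue, and they find it by dynamic programming.

Nothing in this description of browsing calls for the Gumbel distribution, but their analysis depends on it throughout. It reduces each assortment to two numbers, its total preference weight and its revenue-weighted counterpart. Probit, exponomial and empirically estimated utilities admit no such reduction. This raises a basic question: do revenue ordering and tractability come from the browsing process, or only from the logit formula?

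Even the single-stage case was settled only recently, when Bowers et al. (2025) gave a PTAS for independent utilities. Their algorithm guesses the distribution of the largest offered utility. Repeating such a guess for every stage takes time exponential in the number of stages, and we cannot simply keep a few stages, because each may account for a vanishing share of the optimal revenue. The stages are also coupled. Since the outside option persists, every assortment changes the population of customers who reach all later ones.

### 1.1 Main Contributions

Throughout, the utilities and the patience level are mutually independent, and there are no limits on the sizes of individual stages.

*Near Revenue Ordering*. Exact revenue ordering can lose a constant fraction of the revenue once we leave the Gumbel distribution. An approximate form of it holds for all distributions. We group the revenues into geometric tiers and show that, in some $(1-\epsilon)$-optimal sequence, only $O(\epsilon^{-3}\log^2(1/\epsilon))$ stages straddle any tier (Theorem 3.1). The bound does not depend on the instance.

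*Assortment Optimization*. For finitely supported utilities, we give a deterministic PTAS, with or without a constraint on total space (Theorem 4.1). The number of stages, the patience distribution, the supports and the revenues are arbitrary parts of the input. The problem is NP-hard already for one stage (Bowers et al. 2025). Continuous utilities reduce to the finite case, given exact access to their distributions and a lower bound on the best single-product revenue (Corollary 4.4). The exponent in the running time is a large polynomial in $1/\epsilon$, so this is a result about approximability rather than a practical method.

*Joint Pricing and Assortment Optimization*. When the retailer also chooses prices, we show that the problem is NP-hard to approximate within some constant factor (Theorem 5.1). The prices range over a continuum, the products have the same price sensitivity, and the customers never run out of patience. Thus, under independent utilities, sequencing with fixed prices has a PTAS, whereas sequencing with chosen prices does not unless P = NP.

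### 1.2 Literature Review

The closest papers are Gao et al. (2021) and Bowers et al. (2025). The first gives an exact algorithm for Gumbel utilities, a fully polynomial scheme under a space constraint, and a 0.878-approximation for joint pricing and assortment optimization. These remain the better algorithms for Gumbel utilities. The second gives a PTAS for unconstrained single-stage assortment optimization with independent, finitely supported utilities, and a PTAS for unit-demand pricing. We borrow two of its ideas. Our Lemma 2.1 is a multi-stage version of its utility alignment bound, and our certificates adapt its method of guessing quantiles and enforcing them through knapsack constraints. For arbitrarily correlated utilities, even one stage is hard to approximate within a nearly linear factor (Aouad et al. 2018).

Gallego and Berbeglia (2022) observe that a fully patient satisficing customer who sees products one at a time, in decreasing order of revenue, pays as much as she would pay a clairvoyant firm. Our problem arises when stages are scarce or patience is limited. Liu et al. (2020) and Feldman and Segev (2022) study a logit model that redraws the outside option in each stage. The cascade model of Kempe and Mahdian (2008) has one product per position and independent acceptance decisions. Our results do not cover these models.

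Sequential posted pricing has approximation schemes when the buyers' values are independent (Chakraborty et al. 2010, Segev and Singla 2021). Penumatsa and Udwani (2026) show that it is hard to approximate beyond $1-1/e$ under arbitrary correlation. Our hard instances can be read as posted pricing problems in which the values are independent apart from one common additive shock.

We also use the shifting technique of Hochbaum and Maass (1985) and Baker (1994), and the dummy-item construction of Lenstra et al. (1990). Random thinning, which proves Lemma 2.1, is used for cascade auctions by Jiang et al. (2026).

### 1.3 Organization

Section 2 sets up the model. Section 3 proves the structural theorem, and Section 4 turns it into an algorithm. Section 5 treats pricing, and Section 6 concludes.

## 2. Independent Utilities with Impatient Customers

There are products $\mathcal N=\{1,\ldots,n\}$ and stages $\mathcal M=\{1,\ldots,m\}$. A *sequence* $S=(S_1,\ldots,S_m)$ consists of disjoint, possibly empty, subsets of $\mathcal N$. Product $i$ has revenue $r_i$, scaled to lie in $(0,1]$, and occupies space $c_i\ge 0$. A sequence is *feasible* if its products occupy at most $b$ units in total. We assume $c_i\le b$ for all $i$. Taking $b$ large removes the constraint.

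Product $i$ has real-valued utility $U_i$, and the outside option has utility $U_0$. We write $F_i(u)=\mathbb P\{U_i\le u\}$. The patience level is at least $k$ with probability $\lambda_k$, where $1=\lambda_1\ge\ldots\ge\lambda_m>0$. All utilities and the patience level are independent. We assume that ties have probability zero. For finite supports, we can enforce any fixed priority rule for ties by perturbing the supports.

Product $i$ is *acceptable* if $U_i>U_0$. The *winner* is the product with the largest utility in the first stage that contains an acceptable product. The customer buys the winner if her patience lasts until its stage. Let $R(S)=\lambda_k r_i$ if $i\in S_k$ is the winner, and $R(S)=0$ if there is no winner. The expected revenue is $\Pi(S)=\mathbb E\{R(S)\}$, and we want to solve

$$\pi^*=\max\{\Pi(S): S\text{ is feasible}\}. \tag{Assortment}$$

Given $U_0=u$ and $U_i=v>u$, product $i\in S_k$ wins with probability

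$$\sigma_i(u,v)=\prod_{j\in S_1\cup\ldots\cup S_{k-1}}F_j(u)\prod_{j\in S_k\setminus\{i\}}F_j(v).$$

Therefore,

$$\Pi(S)=\sum_{k\in\mathcal M}\sum_{i\in S_k}\lambda_k\, r_i\,\mathbb E\{\mathbf 1(U_i>U_0)\,\sigma_i(U_0,U_i)\}. \tag{1}$$

We use two observations repeatedly.

- **(Deletion)** A winner remains the winner when other products are deleted. Thus, deleting products costs at most the revenue that they were collecting.
- **(Stage Bound)** Stage $k$ of a feasible sequence collects at most $\lambda_k\pi^*$. Indeed, a winner in $S_k$ also wins when $S_k$ alone is offered in the first stage.

From now on, fix $\epsilon\le 1/20$ such that $1/\epsilon$ is a positive integer. Call a sequence *lean* if no deletion of a set of products increases its expected revenue. The next lemma says that a lean sequence earns little from unlikely wins.

**Lemma 2.1 (Unlikely Wins)** *If $S$ is lean, then the outcomes in which the winner $i$ satisfies $\sigma_i(U_0,U_i)<\epsilon^2$ contribute at most $2\epsilon\,\Pi(S)$ to $\Pi(S)$.*

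*Proof:* Keep each product independently with probability $1/2$. Given that $i$ is kept, averaging over the other products replaces each factor $F_j$ in $\sigma_i$ by $(1+F_j)/2\ge\sqrt{F_j}$. Since $S$ is lean,

$$\Pi(S)\ \ge\ \frac12\sum_{k\in\mathcal M}\sum_{i\in S_k}\lambda_k\, r_i\,\mathbb E\Big\{\mathbf 1(U_i>U_0)\sqrt{\sigma_i(U_0,U_i)}\Big\}.$$

The result follows from (1), because $\sqrt\sigma\ge\sigma/\epsilon$ whenever $\sigma<\epsilon^2$. ■

**Two Departures from the Logit Model:**

We leave the revenues unscaled in the following examples.

First, all stages can matter. Let $\lambda_m=1$ and $B\ge3$. For $j=1,\ldots,m$, let $U_0=-B^j$ with probability $B^{-j}$, and let $U_0=0$ otherwise. Product $j$ has revenue $B^j$ and deterministic utility $1-B^j$. Offering one product per stage in decreasing order of revenue earns $m$. A stage can sell only its product with the largest utility, so no stage of any sequence earns more than $B/(B-1)$. Under Gumbel utilities, by contrast, one stage earns half of the unconstrained optimum (Gao et al. 2021).

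Second, revenue ordering can fail. Let $m=2$, $\lambda_2=1/2$ and $t\to0$. Let $U_0$ equal $0$ with probability $t^4$, $2$ with probability $t^2$, and $4$ otherwise. The revenues are $(t^{-4},t^{-2},t^{-1})$. Let $U_1=1$ and $U_2=3$, and let $U_3$ equal $5$ with probability $t$ and $-1$ otherwise. In the limit, each product alone earns $1$, and the sequence $(\{1,3\},\{2\})$ earns $5/2$. Now consider a sequence that never places a product after a cheaper one. Product 1 does not sell if it shares a stage with product 2, so these two earn at most $3/2$ together. If product 3 is in the first stage, then so are all offered products, and products 1 and 2 earn at most $1$. In either case, the limiting revenue is at most $2$.

## 3. Nearly Revenue-Ordered Sequences

Let $\gamma=\epsilon^2$. The *tier* of a revenue $r\in(0,1]$ is the integer $\ell(r)\ge0$ with $\gamma^{\ell(r)+1}<r\le\gamma^{\ell(r)}$. Products with larger tiers are cheaper.

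Stage $k$ *straddles* tier $\ell$ if $S_k$ contains a product of tier at least $\ell$ and $S_k\cup\ldots\cup S_m$ contains a product of tier at most $\ell$. The tiers that a stage straddles form an interval. In a revenue-ordered sequence, these intervals overlap only at their endpoints. The *width* of a sequence is the largest number of stages that straddle a common tier.

**Theorem 3.1 (Near Revenue Ordering)** *There is an integer $w=O(\epsilon^{-3}\log^2(1/\epsilon))$, depending only on $\epsilon$, with the following property. For any independent utilities and any patience distribution, some feasible sequence has width at most $w$ and expected revenue at least $(1-9\epsilon)\pi^*$.*

The idea is that the early stages absorb the customers with low outside options. Each point in the sequence thus determines a cutoff for $U_0$, and this cutoff determines a tier. Products much more expensive than this tier are rarely acceptable to the remaining customers, so they can share a single stage. Products much cheaper than this tier earn little from the absorbed customers, so they can wait. We free a few stages at regular intervals and use them to carry out these moves. The proof of the theorem follows two intermediate lemmas.

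**Windows and Buffers:**

Assume $\pi^*>0$, and set

$$L=2\ln(1/\epsilon),\qquad Q=\lceil 2L/\epsilon\rceil,\qquad P=2Q+2.$$

Cut the stages into consecutive chunks of $P$ stages, where the last chunk may be shorter. Group the chunks by their index modulo $1/\epsilon$. Under an optimal sequence, some group collects at most $\epsilon\pi^*$. We empty the stages in this group.

The other stages form maximal runs $W_1,\ldots,W_T$, which we call *windows*. Each has at most $P/\epsilon-P$ stages. For $t<T$, the $P$ emptied stages between $W_t$ and $W_{t+1}$ form the *buffer* $D_t$. We put $D_0=D_T=\varnothing$.

Among the sequences obtained by deleting further products, let $S$ be the best one. It is feasible and lean, and $\Pi(S)\ge(1-\epsilon)\pi^*$. Let $N_t$ be the set of products that $S$ offers in $W_1\cup\ldots\cup W_t$, with $N_0=\varnothing$. Any sequence that uses only products in $N_T$ is feasible.

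**Cutoffs and Homes:**

The *mass* of a set $A$ of products at $u$ is $H(A,u)=\sum_{i\in A}\mathbb P\{U_i>u\}$, with $H(A,-\infty)=|A|$. It is nonincreasing and right-continuous in $u$. Given $U_0=u$, the probability that $A$ contains an acceptable product is at least $1-e^{-H(A,u)}$ and at most $H(A,u)$.

Define the cutoff $z_t=\inf\{u:H(N_t,u)\le L\}$, which may be $-\infty$. Then $H(N_t,u)>L$ exactly when $u<z_t$.

If $z_t=-\infty$, set $\tau_t=-2$. Otherwise, let $\tau_t$ be the smallest tier such that the products in $N_T$ of tier at most $\tau_t$ have mass greater than $\epsilon$ at every $u<z_t$. Such a tier exists because $L>\epsilon$. Both $z_t$ and $\tau_t$ are nondecreasing in $t$, and

$$H(\{i\in N_T:\ell(r_i)\le\tau_t\},u)>\epsilon\qquad\forall\,u<z_t, \tag{2}$$

$$H(\{i\in N_T:\ell(r_i)<\tau_t\},u)\le\epsilon\qquad\forall\,u\ge z_t. \tag{3}$$

To see (3), note that the set is empty if $\tau_t\le0$. Otherwise, by the minimality of $\tau_t$, its mass is at most $\epsilon$ at some point below $z_t$.

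The *home* $g(r)$ of a revenue $r$ is the first $t<T$ with $\ell(r)\le\tau_t+1$. If there is no such $t$, then $g(r)=T$. The home depends only on the tier and is nondecreasing in it.

**Relocating the Products:**

The *class* of stage $k$ is the integer $a\ge0$ with $(1-\epsilon)^{a+1}<\lambda_k\le(1-\epsilon)^a$. Each class is a run of consecutive stages. Call an index $t<T$ *flat* if all stages in $W_t\cup D_t$ have the same class. For flat $t$, let $e(t)$ be the last flat index whose stages have that same class. All indices from $t$ to $e(t)$ are flat.

For each $s<T$, we split the stages of $W_1\cup\ldots\cup W_s$ into consecutive *bundles*. We start a bundle with the next unused stage and extend it as long as the mass of its products at $z_s$ stays at most $\epsilon$. Thus, a bundle either is a single stage or has mass at most $\epsilon$ at $z_s$. Two successive bundles together have mass greater than $\epsilon$, and $H(N_s,z_s)\le L$. Hence there are at most $Q+1$ bundles.

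Each buffer has two halves of $Q+1$ stages. For a stage $k\in W_t$ and a revenue $r\in(0,1]$ with home $g=g(r)$, we define a new stage $\psi(k,r)$ as follows.

- **(Advance)** Suppose $g<t$. If $\ell(r)<\tau_g$, then $\psi(k,r)$ is the first stage of $D_g$. Otherwise, $\ell(r)\in\{\tau_g,\tau_g+1\}$, and $\psi(k,r)$ is stage $1+j$ of $D_g$, where
$$(1-\epsilon)^{j}\gamma^{\tau_g}<r\le(1-\epsilon)^{j-1}\gamma^{\tau_g}.$$
We have $1\le j\le Q$ because $(1-\epsilon)^Q\le e^{-2L}=\gamma^2$.
- **(Postpone)** Suppose $g>t$ and $t$ is flat. Let $s=\min\{g-1,e(t)\}$. If $k$ lies in the $j$th bundle for $s$, then $\psi(k,r)$ is the $j$th stage in the second half of $D_s$.
- **(Stay)** In all other cases, $\psi(k,r)=k$.

Let $k(i)$ be the stage of product $i$ under $S$. Let $S'$ be the sequence that offers each $i\in N_T$ in stage $\psi(k(i),r_i)$. The next lemma shows that these moves never let a cheaper product overtake a more expensive one.

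**Lemma 3.2 (Monotone Relocation)** *We have $\lambda_{\psi(k,r)}\ge(1-\epsilon)\lambda_k$. Moreover, if $k\le k'$ and $r\ge r'$, then $\psi(k,r)\le\psi(k',r')$.*

*Proof:* Advancing moves to an earlier stage, and postponing stays within a class. This gives the first claim. For the second claim, we vary one argument at a time.

Fix $k\in W_t$ and let $r$ decrease, so that $g$ is nondecreasing. While $g<t$, the image lies in $D_g$, and for fixed $g$ the advance rule lists the revenues in decreasing order. When $g=t$, the image is $k$. When $g>t$, the image is $k$ if $t$ is not flat. If $t$ is flat, the image lies in $D_s$, where $s\ge t$ is nondecreasing in $g$, and its position in $D_s$ depends only on $k$ and $s$. Thus, the image never moves earlier.

Now fix $r$. Stages before $W_g$ have images before $W_g$, stages in $W_g$ stay, and all stages after $W_g$ have the same image in $D_g$. It remains to compare $k<k'$ with $k\in W_t$, $k'\in W_{t'}$ and $t\le t'<g$. We have $\psi(k',r)\ge k'$. This settles the cases where $k$ stays or is postponed to $D_s$ with $s<t'$. If $k$ is postponed to $D_s$ with $s\ge t'$, then $t'$ is flat and $e(t')=e(t)$. So $k'$ is also postponed to $D_s$, where the bundles appear in their original order. ■

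**Lemma 3.3 (Revenue after Relocation)** *We have $\Pi(S')\ge(1-8\epsilon)\pi^*$.*

*Proof:* Consider an outcome in which $S$ has a winner $i$, and let $W_t$ be the window containing $k(i)$. We set aside two events:

- $E_1$ is the event that $U_0<z_{t-1}$.
- $E_2$ is the event that $i$ is postponed to some buffer $D_s$ and $z_{t-1}\le U_0<z_s$.

**Part 1: The event $E_1$.** On this event, $\sigma_i(U_0,U_i)\le e^{-H(N_{t-1},U_0)}<e^{-L}=\epsilon^2$. By Lemma 2.1, $\mathbb E\{R(S)\mathbf 1(E_1)\}\le2\epsilon\pi^*$.

**Part 2: The event $E_2$.** Let $\Lambda_q$ be the value of $\lambda_k$ at the first stage of $W_q$. On $E_2$, the index $q$ with $z_{q-1}\le U_0<z_q$ satisfies $t\le q\le s<g(r_i)$. By the definition of the home, $\ell(r_i)\ge\tau_q+2$. Also, $W_q$ has the same class as $k(i)$. Therefore,

$$R(S)\,\mathbf 1(E_2)\le\frac{\Lambda_q\,\gamma^{\tau_q+2}}{1-\epsilon}\qquad\text{whenever } z_{q-1}\le U_0<z_q. \tag{4}$$

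We compare this bound with a feasible sequence $S''$. For each $q$, the first stage of $W_q$ in $S''$ offers the products in $N_T$ whose tiers lie in $(\tau_{q-1},\tau_q]$. All other stages are empty. The products offered up to and including this stage are exactly those in $N_T$ of tier at most $\tau_q$.

Given $U_0=u\in[z_{q-1},z_q)$, by (2), one of these products is acceptable with probability at least $1-e^{-\epsilon}\ge\epsilon(1-\epsilon)$. In that case, $R(S'')\ge\Lambda_q\gamma^{\tau_q+1}$. Comparing with (4) and integrating over $u$ gives

$$\mathbb E\{R(S)\mathbf 1(E_2)\}\le\frac{\gamma}{\epsilon(1-\epsilon)^2}\,\Pi(S'')\le2\epsilon\pi^*.$$

**Part 3: The remaining outcomes.** Let $X_i$ be the set of products $j$ that share a stage with $i$ under $S'$ and satisfy $k(j)>k(i)$ and $r_j<(1-\epsilon)r_i$. We claim that

$$\text{if no product in } X_i \text{ is acceptable, then } R(S')\ge(1-\epsilon)^2R(S). \tag{5}$$

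Let $j$ be the winner under $S'$. Since $i$ is acceptable, the new stage of $j$ is no later than that of $i$. If $r_j\ge(1-\epsilon)r_i$, then (5) follows from the first part of Lemma 3.2.

Suppose instead that $r_j<(1-\epsilon)r_i$. Since $j$ is acceptable and $i$ wins under $S$, we have $k(j)\ge k(i)$. By the second part of Lemma 3.2, $i$ and $j$ share a stage under $S'$. Hence $U_j>U_i$, which rules out $k(j)=k(i)$. So $j\in X_i$, and the claim holds.

Next, we check that $H(X_i,U_0)\le\epsilon$ outside $E_1\cup E_2$.

- If $i$ stays, then its stage receives no new products, so $X_i=\varnothing$.
- If $i$ advances to a stage other than the first one of its buffer, then all revenues in that stage are within a factor $1-\epsilon$ of each other, so $X_i=\varnothing$.
- If $i$ advances to the first stage of $D_g$, then all products in $X_i$ have tiers below $\tau_g$. Since $U_0\ge z_{t-1}\ge z_g$, the bound follows from (3).
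- If $i$ is postponed to $D_s$, then $X_i$ comes from the bundle of $k(i)$. Either this bundle is a single stage and $X_i=\varnothing$, or its mass at $U_0\ge z_s$ is at most $\epsilon$.

The event that $i$ wins under $S$ and neither $E_1$ nor $E_2$ occurs depends only on $U_0$ and the utilities in stages up to $k(i)$. These are independent of the utilities in $X_i$. Conditional on this event, the premise of (5) therefore holds with probability at least $1-\epsilon$. Summing over $i$, we obtain

$$\Pi(S')\ge(1-\epsilon)^3\big(\Pi(S)-4\epsilon\pi^*\big)\ge(1-8\epsilon)\pi^*. \qquad ■$$

**Proof of Theorem 3.1:** We call the following stages the *anchors* of class $a$:

- the stages of $W_t$, where $t<T$ is not flat and the first stage of $W_t$ has class $a$;
- the stages of $D_s$, where $s$ is the last flat index whose stages have class $a$.

For each $a$, there is at most one such $t$, because the class changes within $W_t\cup D_t$. There is also at most one such $s$. So class $a$ has at most $P/\epsilon$ anchors, and each satisfies $\lambda_k\le(1-\epsilon)^a$.

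Let $a_0=\lceil\epsilon^{-1}\ln(P/\epsilon^3)\rceil$. In $S'$, empty the anchors of all classes $a\ge a_0$. By the deletion property and the stage bound, the loss is at most

$$\frac P\epsilon\sum_{a\ge a_0}(1-\epsilon)^a\,\pi^*\le\frac{P}{\epsilon^2}\,e^{-\epsilon a_0}\,\pi^*\le\epsilon\pi^*.$$

The resulting sequence earns at least $(1-9\epsilon)\pi^*$ and has at most $a_0P/\epsilon$ nonempty anchors.

It remains to bound the width. By the relocation rules, a product with home $g$ lies either in $D_{g-1}\cup W_g\cup D_g$ or in an earlier anchor. Consider a tier $\ell$ with home $g$ and a stage that straddles it. This stage is no later than some product with home at most $g$, so it is no later than the end of $W_g\cup D_g$. It also contains a product with home at least $g$, so it is either an anchor or no earlier than the start of $D_{g-1}\cup W_g$.

Thus, the stage is a nonempty anchor or belongs to $D_{g-1}\cup W_g\cup D_g$. There are at most $w=(a_0+2)P/\epsilon$ such stages. Both $P$ and $a_0$ are $O(\epsilon^{-1}\log(1/\epsilon))$, which gives the stated bound. ■

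## 4. Assortment Optimization under a Space Constraint

We now use Theorem 3.1 to solve the Assortment problem approximately.

**Theorem 4.1 (PTAS for Independent Utilities)** *Suppose that the utilities are independent and have finite supports, and that all data are rational and listed explicitly in an input of length $I$. A deterministic algorithm finds a feasible sequence with expected revenue at least $(1-15\epsilon)\pi^*$ in time $(I/\epsilon)^{O(\epsilon^{-7}\log^5(1/\epsilon))}$.*

**Overview of Our Approach:**

We process the products tier by tier. Only $w$ stages need to be open at any time, and we summarize each open stage by a short certificate. A closed stage still takes customers away from later stages. However, it does so only by selling a much more expensive product, so we can ignore this effect at little cost. Section 4.1 makes these statements precise, and Section 4.2 gives the dynamic program.

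### 4.1 Certificates and Plans

Let $\mathcal U$ be the union of all supports, and let $f_i(u)=\mathbb P\{U_i=u\}$. For a set $A$ of products, let $G_A(u)=\prod_{i\in A}F_i(u)$. Set

$$\delta=\frac{\epsilon}{4w},\qquad\beta=1-\frac\delta n,\qquad J=\big\lceil\delta^{-1}\ln(2/\epsilon^3)\big\rceil.$$

Let $h_i(u)$ be the smallest integer $h\ge0$ with $\beta^h\le F_i(u)$, or $+\infty$ if $F_i(u)=0$. A vector $\xi\in\mathcal U^J$ is a *certificate* for $A$ if

$$\sum_{i\in A}h_i(\xi_j)\le nj\qquad\forall\,j=1,\ldots,J. \tag{6}$$

We call the left sides of (6) the *loads*. Define $\widehat G_\xi(u)=\max\{\beta^{nj}:\xi_j\le u\}$, where the maximum of the empty set is zero.

**Lemma 4.2 (Certificates)** *Every certificate $\xi$ for $A$ satisfies $\widehat G_\xi\le G_A$. Moreover, $A$ has a certificate with $\widehat G_\xi(u)\ge(1-2\delta)G_A(u)$ for all $u\in\mathcal U$ such that $G_A(u)\ge\epsilon^3$.*

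*Proof:* If $\xi_j\le u$, then $G_A(u)\ge G_A(\xi_j)\ge\beta^{nj}$ by (6). This proves the first claim.

For the second claim, let $\xi_j$ be the smallest point of $\mathcal U$ that satisfies the $j$th inequality in (6). It exists because every $h_i$ vanishes at $\max\mathcal U$. Fix $u$ with $G_A(u)\ge\epsilon^3$, and put $h=\sum_{i\in A}h_i(u)$ and $j=\lfloor h/n\rfloor+1$. Since $\beta^{h_i(u)}\ge\beta F_i(u)$ for each $i$,

$$\beta^{nj}\ge\beta^{h+n}\ge\beta^{2n}G_A(u)\ge(1-2\delta)G_A(u).$$

In particular, $e^{-\delta j}\ge\beta^{nj}\ge\epsilon^3/2$, so $j\le J$. Since $h\le nj$, we have $\xi_j\le u$, and hence $\widehat G_\xi(u)\ge\beta^{nj}$. ■

Let $\bar\ell$ be the largest tier of a product. A *plan* consists of a feasible sequence $S$, a certificate for each $S_k$, and sets $K_0,\ldots,K_{\bar\ell}$ of at most $w$ *open* stages each. With $K_{-1}=\varnothing$, we require the following two properties.

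- **(Placement)** Each offered product of tier $\ell$ lies in a stage in $K_\ell$.
- **(Opening Order)** Each stage in $K_\ell\setminus K_{\ell-1}$ comes after all stages in $K_0\cup\ldots\cup K_{\ell-1}$.

Write $\widehat G_k$ for the function given by the certificate of stage $k$. The *value* of a product $i\in S_k$ of tier $\ell$ is

$$\widehat\pi_i=\lambda_k\,r_i\sum_{u<v}f_0(u)\,f_i(v)\,\frac{\widehat G_k(v)}{F_i(v)}\prod_{q\in K_{\ell-1}\cup K_\ell:\ q<k}\widehat G_q(u), \tag{7}$$

where $u$ and $v$ range over the supports of $U_0$ and $U_i$. The value of the plan is the sum of the values of its products. Note that (7) depends on the other products only through the certificates.

**Lemma 4.3 (Values of Plans)** *(a) The sequence $S$ of a plan with value $\widehat\pi$ satisfies $\Pi(S)\ge(1-\gamma)\widehat\pi$. (b) Some plan has value at least $(1-13\epsilon)\pi^*$.*

*Proof:* (a) Let $i\in S_k$ have tier $\ell$. Suppose that a stage $q<k$ contains a product of tier $\ell'\ge\ell-1$. We claim that $q\in K_{\ell-1}\cup K_\ell$. This is immediate if $\ell'\le\ell$. If $\ell'>\ell$, then $q\in K_{\ell'}$ and $q$ comes before $k\in K_\ell$. By the opening order, $q\in K_{\ell'-1}$. Repeating this argument gives $q\in K_\ell$.

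Let $S^{(\ell)}$ be obtained from $S$ by deleting all products of tier below $\ell-1$. By the claim and Lemma 4.2,

$$\widehat\pi_i\le\lambda_k\,r_i\,\mathbb P\{i\text{ wins under }S^{(\ell)}\}.$$

Hence $\widehat\pi\le\mathbb E\{\sum_\ell Z_\ell\}$, where $Z_\ell=R(S^{(\ell)})$ if the winner under $S^{(\ell)}$ has tier $\ell$, and $Z_\ell=0$ otherwise.

If $S$ has no winner, then every $Z_\ell$ is zero. Otherwise, let its winner $i^*$ have tier $\ell^*$. For $\ell\le\ell^*+1$, product $i^*$ also wins under $S^{(\ell)}$, so these terms add up to $R(S)$. For $\ell\ge\ell^*+2$, a winner of tier $\ell$ under $S^{(\ell)}$ lies no earlier than $i^*$ and has revenue at most $\gamma^{\ell-\ell^*-1}r_{i^*}$. Thus, $\sum_\ell Z_\ell\le(1+\gamma+\gamma^2+\ldots)R(S)$, which proves (a).

(b) Let $S$ be the best feasible sequence of width at most $w$. Deleting products does not increase the width, so $S$ is lean. By Theorem 3.1, $\Pi(S)\ge(1-9\epsilon)\pi^*$. Give each stage the certificate from Lemma 4.2, and let $K_\ell$ be the set of stages that straddle tier $\ell$.

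The placement property is immediate. If $k\in K_\ell\setminus K_{\ell-1}$, then no product in stage $k$ or later has a tier below $\ell$. Therefore, no stage from $k$ onward straddles a smaller tier, which gives the opening order.

For $i\in S_k$, we have

$$\sigma_i(u,v)=\frac{G_{S_k}(v)}{F_i(v)}\prod_{q<k}G_{S_q}(u).$$

Expand (1) into terms indexed by $(i,u,v)$. By Lemma 2.1, the terms with $\sigma_i(u,v)<\epsilon^2$ total at most $2\epsilon\,\Pi(S)$. The expected revenue from product $i$ given $U_i=v$ is nondecreasing in $v$, and $\mathbb P\{F_i(U_i)<\epsilon\}\le\epsilon$. So the terms with $F_i(v)<\epsilon$ total at most $\epsilon\,\Pi(S)$.

In every other term, $G_{S_k}(v)\ge\epsilon^3$ and $G_{S_q}(u)\ge\epsilon^3$ for all $q<k$. The corresponding term of (7) replaces at most $2w$ of these factors by their certified bounds and the rest by one. It therefore retains a fraction $(1-2\delta)^{2w}\ge1-\epsilon$ of the original term. The plan has value at least $(1-\epsilon)(1-3\epsilon)(1-9\epsilon)\pi^*\ge(1-13\epsilon)\pi^*$. ■

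### 4.2 Finding a Plan by Dynamic Programming

Let $\pi_0=\max_i r_i\,\mathbb P\{U_i>U_0\}$, so that $\pi_0\le\pi^*$. We may assume $\pi_0>0$. If the certificate of stage $k$ is valid for a set containing $i$, then $\widehat G_k\le F_i$, so $\widehat\pi_i\le\pi_0$. We round each $\widehat\pi_i$ down to a multiple of $\epsilon\pi_0/n$. This lowers the value of any plan by at most $\epsilon\pi^*$ and leaves at most $n^2/\epsilon+1$ possible totals.

**Proof of Theorem 4.1:** The dynamic program goes through the tiers $\ell=0,\ldots,\bar\ell$ and, within each tier, through its products. The state consists of:

- the sets $K_{\ell-1}$ and $K_\ell$, together with the certificates of their stages;
- the current loads of the stages in $K_\ell$;
- the last stage that has been opened so far;
- the total rounded value of the products placed so far.

For each state, we store the least total space with which it can be reached. There are two kinds of transitions.

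**Starting a tier.** We choose a set $K_\ell$ of at most $w$ stages. Each is either a member of $K_{\ell-1}$ or a stage after the last one opened. A stage of the first kind keeps its certificate and loads. A stage of the second kind receives an arbitrary vector in $\mathcal U^J$ as its certificate and starts with zero loads.

**Processing a product.** We either omit product $i$ or place it in some stage $k\in K_\ell$. Placement increases the loads of stage $k$ and is allowed only if (6) continues to hold. It adds $c_i$ to the space and the rounded value of (7) to the total. The state contains all the information needed to compute (7).

A stage that closes never reopens, so its loads account for all of its products. A stage that never opens is empty, and any vector certifies it. Thus, the paths that use at most $b$ units of space correspond to plans, and every plan arises from such a path.

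We return the sequence of a plan with the largest rounded value. By Lemma 4.3(b), its value is at least $(1-14\epsilon)\pi^*$. By Lemma 4.3(a), its expected revenue is at least $(1-15\epsilon)\pi^*$.

There are $n+\bar\ell+1=O(I)$ steps. The number of states at each step is at most

$$(m+1)^{2w+1}\,|\mathcal U|^{2wJ}\,(nJ+1)^{wJ}\,(n^2/\epsilon+1).$$

We only need the values of $h_i$ up to $nJ$, so each transition uses rational numbers of length polynomial in $I/\epsilon$. The running time follows from $wJ=O(\epsilon^{-7}\log^5(1/\epsilon))$. ■

### 4.3 Continuous Utilities

The next corollary covers probit and exponomial utilities, among others.

**Corollary 4.4 (Continuous Utilities)** *Suppose that the utilities are independent with continuous distribution functions. Suppose also that arithmetic operations and exact evaluations of these functions and their quantiles have unit cost, and that we know some $\kappa\in(0,\pi_0]$. For fixed $\epsilon$, we can find a feasible sequence with expected revenue at least $(1-17\epsilon)\pi^*$ in time polynomial in $n$, $m$, $\log(1/\kappa)$ and $\log(1/\min_i r_i)$.*

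*Proof:* Let $\theta=\epsilon/(2n^2)$. Cut the real line at the quantiles of each product utility at levels $\theta,2\theta,\ldots$. Also cut it at the quantiles of $U_0$ at levels $(1+\theta)^{-1},(1+\theta)^{-2},\ldots$, stopping at the first level that is at most $\theta\kappa$. This gives polynomially many cells. Replace each utility by the index of its cell, and break ties by a fixed priority rule.

For every cell above the lowest cut of $U_0$, the probability that $U_0$ lies in the cell is at most $\theta$ times the probability that it lies below the cell. Hence

$$r_i\,\mathbb P\{U_i\text{ and }U_0\text{ share a cell}\}\le\theta\, r_i\,\mathbb P\{U_i>U_0\}+\theta\kappa\le2\theta\pi_0.$$

Outside this event, the replacement can change whether $i$ wins only if $U_i>U_0$ and the utility of another product shares a cell with $U_i$ or $U_0$. This has probability at most $2(n-1)\theta\,\mathbb P\{U_i>U_0\}$.

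Summing over $i$, the expected revenue of every sequence changes by at most $2n^2\theta\pi_0\le\epsilon\pi^*$. The result follows by running the algorithm of Theorem 4.1 on the discrete instance. ■

## 5. Joint Pricing and Assortment Optimization

We now let the retailer choose a price $p_i\ge0$ for each product, as well as the sequence. Product $i$ has revenue $p_i$ and utility $U_i=V_i-p_i$, where $V_1,\ldots,V_n,U_0$ are independent. There is no space constraint. We refer to this problem as the Pricing-Assortment problem. With Gumbel variables, it is the joint problem of Gao et al. (2021) with unit price sensitivity.

**Theorem 5.1 (Hardness of Pricing)** *There is a constant $\epsilon_0>0$ such that approximating the Pricing-Assortment problem within a factor $1-\epsilon_0$ is NP-hard for independent, finitely supported $V_1,\ldots,V_n,U_0$. This holds under any tie-breaking rule, even when $m=n$ and $\lambda_1=\ldots=\lambda_m=1$.*

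Fixed prices tie each product to one tier, which is what Section 4 exploits. With flexible prices, distant tiers compete for the same products, and we can use this competition to encode a matching problem.

We use the following result of Petrank (1994); see also Kann (1991). An instance of three-dimensional matching has disjoint sets $X,Y,Z$ of size $s$ and triples in $X\times Y\times Z$, numbered $1,\ldots,\nu$. There are constants $d$ and $\alpha\in(0,1)$ such that, when each element lies in at most $d$ triples, it is NP-hard to distinguish the following two cases:

- there are $s$ disjoint triples;
- there are at most $(1-\alpha)s$ disjoint triples.

We may assume that every element lies in some triple, so $s\le\nu\le ds$.

**An Assignment Problem:**

For each $x\in X$ that lies in $d_x$ triples, create $d_x-1$ products with $q_i=1$. For each element of $Y\cup Z$, create one product with $q_i=1/2$. This gives $n=\nu+s\le2\nu$ products. Let $\mathcal T_i$ be the set of triples containing the element that created product $i$.

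An *assignment* is a map $\rho:\mathcal N\to\{0,1,\ldots,\nu\}$, where $0$ means unassigned. Its score is

$$\mathrm{Score}(\rho)=|\{i:\rho(i)\in\mathcal T_i\}|+\sum_{t=1}^{\nu}\Big(1-\prod_{i:\rho(i)=t}(1-q_i)\Big).$$

Let $\Gamma=n+\nu-s/4$.

**Lemma 5.2 (Scores)** *In the first case, some assignment with $\rho(i)\in\mathcal T_i$ for all $i$ has score $\Gamma$. In the second case, every assignment has score at most $\Gamma-\alpha s/4$.*

*Proof:* If $\rho(i)\notin\mathcal T_i$, then moving $i$ to a triple in $\mathcal T_i$ gains one in the first term and loses at most one in the second. So we may assume that $\rho(i)\in\mathcal T_i$ for all $i$. The score is then $n+\nu$ minus the sum over triples of the *deficits* $\prod_{i:\rho(i)=t}(1-q_i)$.

For each $x\in X$, select a triple containing $x$ that receives no product with $q_i=1$. One exists because only $d_x-1$ such products can go to these triples. The selected triple has deficit $1/4$ if it receives the products of both its other elements, and at least $1/2$ otherwise. The selected triples with deficit $1/4$ are disjoint. In the second case, the total deficit is therefore at least $s/2-(1-\alpha)s/4=s/4+\alpha s/4$.

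In the first case, assign the products of $Y\cup Z$ to the $s$ disjoint triples, and place one product with $q_i=1$ in each other triple. The total deficit is $s/4$. ■

**Proof of Theorem 5.1:** Let $B=\lceil144n\nu/\alpha\rceil$, and write $\Theta=-U_0$. We choose the distributions as follows.

- For $t=1,\ldots,\nu$, we have $\Theta=B^t$ with probability $B^{-t}$. Otherwise, $\Theta=0$.
- For $t\in\mathcal T_i$, we have $V_i=B^t$ with probability $B^{-t}$. With probability $1-q_i$, we have $V_i=-B^\nu$. Otherwise, $V_i=0$.

All numbers have polynomial length. We have $\mathbb P\{V_i\ge0\}=q_i$. Each of $\Theta$ and $V_i$ is positive with probability at most $2/B$, and the expectation of its positive part is at most $\nu$. Product $i$ is acceptable if $V_i+\Theta>p_i$, and only if $V_i+\Theta\ge p_i$.

**Part 1: From prices to assignments.** Fix any prices and any sequence. If product $i$ is offered and $p_i\le B^\nu$, let $\rho(i)$ be the smallest $t\ge1$ with $p_i\le B^t$. Otherwise, let $\rho(i)=0$. A sale of product $i$ at a positive price requires $V_i\ge0$ and falls into one of four cases.

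- Both $V_i$ and $\Theta$ are positive. The price is at most $V_i+\Theta$, so these sales contribute at most $4\nu/B$ for each product.
- Exactly one of $V_i$ and $\Theta$ is positive, and it equals $B^t$ with $t>\rho(i)\ge1$. This has probability at most $4B^{-\rho(i)-1}$, so these sales contribute at most $4/B$ for each product.
- We have $V_i=B^{\rho(i)}$ and $\Theta=0$. These sales contribute at most $\mathbf 1(\rho(i)\in\mathcal T_i)$.
- We have $\Theta=B^{\rho(i)}$ and $V_i=0$. The customer buys at most one product, so over all products, these sales contribute at most
$$\sum_{t=1}^\nu B^t\,B^{-t}\,\mathbb P\{V_i\ge0\text{ for some }i\text{ with }\rho(i)=t\}.$$
This is the second term of the score.

Thus, the expected revenue is at most $\mathrm{Score}(\rho)+8n\nu/B$.

**Part 2: From assignments to prices.** Let $\rho(i)\in\mathcal T_i$ for all $i$. Charge $p_i=(1-1/B)B^{\rho(i)}$, and offer one product per stage in decreasing order of price. The customer then pays the largest price of an acceptable product. Consider the following disjoint events.

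- For each $t$, the event that $\Theta=B^t$ and $V_i\ge0$ for some $i$ with $\rho(i)=t$. Its probability is $B^{-t}(1-\prod_{i:\rho(i)=t}(1-q_i))$, and the payment is at least $(1-1/B)B^t$.
- For each $i$, the event that $\Theta=0$, $V_i=B^{\rho(i)}$ and $V_j\le0$ for all $j\ne i$. Its probability is at least $(1-2n/B)B^{-\rho(i)}$, and the payment is at least $p_i$.

Since $\mathrm{Score}(\rho)\le n+\nu\le3\nu$, the expected revenue is at least

$$(1-1/B)(1-2n/B)\,\mathrm{Score}(\rho)\ge\mathrm{Score}(\rho)-9n\nu/B.$$

By the choice of $B$, the error term in each part is at most $\alpha s/16$. By Lemma 5.2, the optimal expected revenue is at least $\Gamma-\alpha s/16$ in the first case and at most $\Gamma-3\alpha s/16$ in the second. Since $\Gamma\le3ds$, any $\epsilon_0<\alpha/(24d)$ works. ■

## 6. Conclusions

For assortment optimization with impatient customers, independence of the utilities is enough to obtain approximate revenue ordering and, for finite supports, a PTAS. For joint pricing and assortment optimization, independence is not enough for a PTAS unless P = NP.

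Several questions remain. Our relocation can place many products in one buffer stage, so it does not handle the limits on individual stages that Gao et al. (2021) ask about. We do not know whether that version has a PTAS under general independent utilities. Our hard pricing instances use a heavy-tailed outside option and prices on many scales, so it would be useful to identify broad distributional conditions under which pricing has a PTAS. Finally, it is open whether the exponent in Theorem 4.1 can be made independent of $\epsilon$.
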